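# Prediction with Advice of Unknown Second-Guessing Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A second-guessing expert is a rule that tells Learner what he should have done instead of the action he took. The algorithms known to compete with $K$ such experts at the optimal rate $\sqrt{T\ln K}$ must be able to evaluate the rules before acting, because they look for a fixed point at every step. We attain this rate, up to a factor $O(\ln^2T)$, when the rules are unknown and comment only on the actions actually played. The set of actions is arbitrary and unknown, the losses are any sequence fixed in advance, and Learner only ever repeats his action or follows a suggestion he has just heard. If the losses may depend on Learner's actions with delay $\Delta$, the minimax regret is $\sqrt{T\ln K}+T/\Delta$ up to logarithmic factors. The method also gives nearly optimal bandit bounds, and simple dynamics that converge to equilibrium in arbitrary bounded games.

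## 1 Introduction

This paper is about prediction with expert advice when Experts are allowed to second-guess Learner. At each step Learner takes an action $a$ and suffers a loss. Expert $k$ is a function $\varphi_k$ from actions to actions, also called a modification rule, and his advice is that $\varphi_k(a)$ would have been better. The regret to this Expert is the total loss that Learner would have saved by making these replacements. Constant rules are ordinary Experts. Other families of rules give internal regret, swap regret and, in general, $\Phi$-regret [3, 10].

Second-guessing is known to cost essentially nothing [8, 14]. Chernov and Vovk [9, Theorem 10] bound the regret after $T$ steps to the top $\epsilon$-quantile of the rules by

$$2\sqrt{T\ln\frac1\epsilon}+7\sqrt T. \tag{1}$$

Neither the number of actions nor the number of rules appears in (1). However, the rules have to be known. Their algorithm, like those of [3, 10, 14], looks for a distribution on actions that the weighted rules cannot improve. To find it, Learner must know what Experts would say about actions he has never taken.

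A real critic is not available in this form: he comments on what was done, after it was done. With few actions this hardly matters, since Learner can try them all. But a bound like (1) is most interesting when there are far too many actions to try. We ask whether such a bound survives when the only way to evaluate the rules at an action is to play it.

It does, up to logarithmic factors. Our main result (Theorem 5) gives, for any $K$ unknown rules on any set of actions and any sequence of loss functions with values in $[0,1]$,

$$\mathrm E\max_k R_T^k=O\bigl(\sqrt{T\ln K}\,\ln^2T\bigr), \tag{2}$$

where $R_T^k$ is the regret to Expert $k$. A quantile version holds for infinitely many Experts. The algorithm remembers one action, never restarts from a known action, and computes no fixed point. If Reality sees Learner's actions with delay $\Delta$, the bound acquires a term $O(T\ln T/\Delta)$. Both terms are optimal up to logarithmic factors (Theorem 7).

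The algorithm is a random walk. Learner draws an Expert according to his current weights and sometimes moves to the action this Expert suggests. The regret is small if the current action and the suggested one have almost the same distribution. The difficulty is that the walk need not mix at all: an action may record the whole sequence of suggestions that led to it, and so reveal how many moves were made and when.

Two devices overcome this. First, Learner moves by a random timetable that is unpredictable on every time scale. The total distance between the two distributions is then controlled by a single quantity, the *energy* of the sequence of weights (Lemma 4). Second, he uses a variant of exponential weighting whose regret bound contains this same energy with a negative sign (Lemma 1).

Section 2 gives the protocol. Section 3 describes the algorithm and proves the lemmas. Subsections 4.1 and 4.2 contain the upper and lower bounds, and Subsection 4.3 compares them with earlier work. The last two subsections treat bandit feedback and games between several Learners.

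## 2 Notation and Setup

Let $A$ be an arbitrary set of actions. There are finitely or countably many Experts. Expert $k$ has a rule $\varphi_k:A\to A$ and a prior weight $p_k>0$, with $\sum_kp_k=1$. The rules and the initial action $a_1$ are fixed before the game. Learner knows $p$ and $a_1$, but neither $A$ nor the rules.

For a distribution $u$ on Experts and a bounded function $g$ we write $u\cdot g=\sum_ku(k)g(k)$. The Kullback–Leibler divergence is denoted by $D(u\|\mu)$.

**Protocol 1** Learning with unknown second-guessing Experts

> $R_0^k:=0$ for all $k$.
> **for** $t=1,2,\ldots$ **do**
> &emsp;Reality secretly chooses $\omega_t:A\to[0,1]$.
> &emsp;Learner plays $a_t$.
> &emsp;Each Expert $k$ suggests $\varphi_k(a_t)$.
> &emsp;Learner is told $g_t(k):=\omega_t(a_t)-\omega_t(\varphi_k(a_t))$ for all $k$.
> &emsp;$R_t^k:=R_{t-1}^k+g_t(k)$ for all $k$.
> &emsp;Learner chooses $a_{t+1}$ among $a_1$ and the actions suggested so far.
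> **end for**

Learner may randomize. Reality has *delay* $\Delta\in\{1,2,\ldots,\infty\}$ if $\omega_t$ is a function of $t$ and $a_1,\ldots,a_{t-\Delta}$. She knows the rules and Learner's strategy. Thus $\Delta=1$ means that she is fully adaptive, and $\Delta=\infty$ that she is *oblivious*. Our upper bounds extend to a randomized Reality by conditioning on her random choices.

The rules cannot be allowed to depend on time. An unknown time-dependent rule could simply name the best action of each step.

The *regret to the top $\epsilon$-quantile*, $R_T^\epsilon$, is the supremum of all $r$ such that the Experts with $R_T^k\ge r$ have total prior weight at least $\epsilon$. For $K$ Experts of equal weight, $R_T^{1/K}=\max_kR_T^k$.

Throughout, $L$ is an integer with $T<2^L$; one may take $L=\lfloor\log_2T\rfloor+1$. Note that $\sum_{t=1}^T1/t\le L$.

## 3 Weights, Timetables and Walks

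Here we define the algorithm and prove the two estimates, Lemmas 1 and 4, from which all our upper bounds follow.

### 3.1 The Algorithm

The parameters are $L$ and a learning rate $\eta>0$.

*Weights.* Put $c_d=1/(d(d+1))$ for $d\ge1$, so that $\sum_{d\ge t}c_d=1/t$. Put $\mu_s=p$ for all integers $s\le1$, and define distributions on Experts by

$$\mu_{t+1}(k)\ \propto\ e^{\eta g_t(k)}\prod_{d\ge1}\mu_{t+1-d}(k)^{c_d},\qquad t\ge1. \tag{3}$$

So the usual exponential update is applied to a geometric mean of all the past weights. All the functions $\ln(\mu_t/p)$ are bounded.

*Timetable.* The *level* of step $t$ is $t\bmod L\in\{0,\ldots,L-1\}$. For each level $i$, cut time into consecutive periods of $L2^i$ steps. The $2^i$ steps of level $i$ in one such period form a *block*. For every block, independently, draw $U$ uniformly from $\{0,1,\ldots,2^i\}$. Put $\xi_t=1$ at the first $U$ steps of the block and $\xi_t=0$ at its other steps.

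**Algorithm 1**

> Draw the timetable $\xi$.
> **for** $t=1,2,\ldots$ **do**
> &emsp;Play $a_t$ and observe $g_t$.
> &emsp;Draw $k_t$ from $\mu_t$ and put $b_t:=\varphi_{k_t}(a_t)$.
> &emsp;If $\xi_t=1$ then $a_{t+1}:=b_t$, else $a_{t+1}:=a_t$.
> &emsp;Compute $\mu_{t+1}$ by (3).
> **end for**

### 3.2 Energy of the Weights

The *energy* of a sequence of distributions, constant for $t\le1$, is

$$\mathcal E=\sum_{t=2}^{T+1}\ \sum_{d\ge1}\frac{D(\mu_t\|\mu_{t-d})}{d(d+1)}.$$

**Lemma 1.** *Let $g_1,\ldots,g_T$ be any bounded functions and let $\mu_t$ be given by (3). For every distribution $u$ on Experts,*

$$\sum_{t=1}^T(u-\mu_t)\cdot g_t\le\frac{L\,D(u\|p)}\eta+\eta\sum_{t=1}^Tv_t-\frac{\mathcal E}{2\eta}.$$

*Here one can take $v_t=1/2$ if the values of $g_t$ lie in an interval of length $1$, and $v_t=2\,\mu_t\cdot g_t^2$ if $g_t\le0$.*

*Proof.* Assume $D(u\|p)<\infty$. By (3), $\eta g_t$ differs by a constant from $\sum_dc_d\ln(\mu_{t+1}/\mu_{t+1-d})$. Hence

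$$\eta(u-\mu_{t+1})\cdot g_t=\sum_{d\ge1}c_d\Bigl(D(u\|\mu_{t+1-d})-D(u\|\mu_{t+1})-D(\mu_{t+1}\|\mu_{t+1-d})\Bigr).$$

Sum over $t=1,\ldots,T$. For $2\le s\le T+1$, the coefficient of $D(u\|\mu_s)$ is at most $\sum_dc_d-1=0$. The terms with $s\le1$ all equal $D(u\|p)$, and their total coefficient is $\sum_{t\le T}1/t\le L$. Therefore

$$\eta\sum_t(u-\mu_{t+1})\cdot g_t\le L\,D(u\|p)-\mathcal E. \tag{4}$$

The Gibbs inequality $\nu\cdot f\le D(\nu\|\mu)+\ln(\mu\cdot e^f)$ gives

$$\eta(\mu_{t+1}-\mu_t)\cdot g_t\le\frac14D(\mu_{t+1}\|\mu_t)+\frac14\ln\Bigl(\mu_t\cdot e^{4\eta(g_t-\mu_t\cdot g_t)}\Bigr). \tag{5}$$

The last term is at most $\eta^2v_t$. In the first case this is Hoeffding's lemma. In the second it follows from $\ln y\le y-1$ and from $e^x\le1+x+x^2/2$ for $x\le0$. Since $c_1=1/2$, the first terms on the right of (5) sum to at most $\mathcal E/2$. Adding the inequalities (5) to (4) proves the lemma. □

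### 3.3 The Random Timetable

In any window of time, the number of moves contains a fresh uniform summand whose range is comparable to the length of the window divided by $L$.

**Lemma 2.** *Let $1\le s\le t\le T$ and $N=\xi_s+\cdots+\xi_{t-1}$. There are an integer $m\ge(t-s+1)/(4L)$ and a function $U$ of the timetable such that $U$ is uniform on $\{0,\ldots,m-1\}$ and independent of $(\xi_1,\ldots,\xi_{s-1},N-U)$.*

*Proof.* If $t-s<2L$, take $m=1$ and $U=0$. Otherwise let $i\ge0$ be the largest integer with $2L2^i\le t-s$. Then $i<L$ and $4L2^i\ge t-s+1$. The steps $s,\ldots,t-1$ contain a whole block of level $i$. Let $U$ be the number of moves in this block and $m=2^i+1$. The variables $\xi_1,\ldots,\xi_{s-1}$ and $N-U$ are determined by the other blocks. □

### 3.4 Freezing the Weights

This subsection does not use the particular update (3). For the sake of Subsection 4.5 we allow $n\ge1$ walkers; until then only $n=1$ is needed.

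Each walker has his own actions, rules, weights and independent timetable, and moves as in Algorithm 1. Let $a_t$ be the tuple of their actions and $\mu_t$ the product of their weight distributions. Given the timetables and the earlier draws, the tuple $k_t$ is drawn from $\mu_t$. Let $b_t$ be $a_t$ with the *first* walker's action replaced by the suggestion he has drawn.

The history $H_s$ consists of all the timetable bits and draws of the steps before $s$; it is empty for $s\le1$. We assume only that $\mu_s$ is a function of $H_s$, that $\mu_s=\mu_1$ for $s\le1$, and that $\mathrm E\,\mathcal E<\infty$. Let $f_t$ be a $[0,1]$-valued function of the tuple of actions, chosen as a function of $H_{t-\Delta}$.

Fix $t\le T$. For a lag $\ell\ge0$, let $Q_\ell$ be the law of the timetables and of $k_1,\ldots,k_t$ when the weights are frozen at step $t-\ell$. That is, under $Q_\ell$ each $k_v$ is drawn from $\mu_{\min(v,t-\ell)}$. Put

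$$\delta_t(\ell)=\mathrm E_{Q_\ell}\bigl(f_t(a_t)-f_t(b_t)\bigr).$$

The true law is $Q_0$, and $\mathrm E$ without a subscript refers to it.

**Lemma 3.** *Let $0\le\ell\le\Delta$ and $\ell'=\ell+d$ with $d\ge1$. Then*

$$|\delta_t(\ell)|\le\frac{4L}{\min(\ell+1,t)},\qquad|\delta_t(\ell)-\delta_t(\ell')|\le\frac{8L}{\ell+1}\sqrt{\frac{\kappa_t(\ell,\ell')}2}, \tag{6}$$

*where*

$$\kappa_t(\ell,\ell')=\sum_{j=1}^{d-1}\mathrm E\,D(\mu_{t-\ell'+j}\|\mu_{t-\ell'})+(\ell+1)\,\mathrm E\,D(\mu_{t-\ell}\|\mu_{t-\ell'}).$$

*Proof.* Let $s=\max(t-\ell,1)$. Take $N$, $U$ and $m$ from Lemma 2 for the first walker's timetable. Let $Q$ be either $Q_\ell$ or $Q_{\ell'}$.

Under $Q$ the weights do not change from step $s$ on. These weights, $a_s$ and $f_t$ are all determined by $H_s$. Condition on $H_s$ and on the timetables. The first coordinate of $a_t$ is then obtained from that of $a_s$ by applying $N$ independent identically distributed rules. The first coordinate of $b_t$ is obtained by applying $N+1$ such rules. The other coordinates are independent of the first, and their law does not involve the first walker's timetable. So this timetable matters only through $N$.

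By Lemma 2, $U$ is independent of the triple formed by $H_s$, $N-U$ and the other timetables. Hence there is a function $F_Q:\{0,\ldots,m\}\to[0,1]$ such that, for $0\le r<m$,

$$\mathrm E_Q(f_t(a_t)\mid U=r)=F_Q(r),\qquad\mathrm E_Q(f_t(b_t)\mid U=r)=F_Q(r+1).$$

The average over $r$ telescopes:

$$\mathrm E_Q\bigl(f_t(a_t)-f_t(b_t)\bigr)=\frac{F_Q(0)-F_Q(m)}m. \tag{7}$$

Since $t-s+1=\min(\ell+1,t)$, this proves the first inequality.

If $t-\ell\le1$, then $Q_\ell=Q_{\ell'}$ and the second inequality is trivial. Otherwise $s=t-\ell$. Condition both laws on $U=r$. They give the timetables the same distribution, and they differ only in the draws after step $t-\ell'$. For these draws $Q_{\ell'}$ uses $\mu_{t-\ell'}$. The law $Q_\ell$ uses $\mu_v$ at each step $v<s$, and $\mu_s$ at the $\ell+1$ steps $s,\ldots,t$.

All these weights are functions of $H_s$, which has its true law under $Q_\ell(\cdot\mid U=r)$. The chain rule therefore gives

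$$D\bigl(Q_\ell(\cdot\mid U=r)\,\big\|\,Q_{\ell'}(\cdot\mid U=r)\bigr)=\kappa_t(\ell,\ell').$$

Apply Pinsker's inequality with $r=0$ and with $r=m-1$. It shows that each of $F_Q(0)$ and $F_Q(m)$ changes by at most $\sqrt{\kappa_t(\ell,\ell')/2}$ when $Q_\ell$ is replaced by $Q_{\ell'}$. Now use (7) and $m\ge(\ell+1)/(4L)$. □

The second bound in (6) is a product of two factors, one from the timetable and one from the weights. This is what allows us to sum it over all time scales.

**Lemma 4.** *Under the assumptions of this subsection,*

$$\sum_{t=1}^T\mathrm E\bigl(f_t(a_t)-f_t(b_t)\bigr)\le\sqrt{768\,L^3\,T\,\mathrm E\,\mathcal E}+4L^2+\frac{16LT}\Delta.$$

*Proof.* Let $I_i=\{\ell:2^i\le\ell+1<2^{i+1}\}$, a set of $2^i$ lags. Let $\bar\delta_i$ be the average of $\sum_t\delta_t(\ell)$ over $\ell\in I_i$. We have to bound $\bar\delta_0$.

Let $J$ be the largest integer not exceeding $L$ such that $2^{J+1}-2\le\Delta$. Either $J=L$, and then $2^J>T$, or $2^J>\Delta/4$. In both cases the first inequality in (6) gives

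$$\bar\delta_J\le\sum_{t=1}^T\Bigl(\frac{4L}t+\frac{16L}\Delta\Bigr)\le4L^2+\frac{16LT}\Delta. \tag{8}$$

Put $e_j=\sum_{t=2}^{T+1}\mathrm E\,D(\mu_t\|\mu_{t-j})$, so that $\mathrm E\,\mathcal E=\sum_jc_je_j$. Put also $S_i=\sum_{1\le j<3\cdot2^i}e_j$.

For $i<J$, choose $\ell\in I_i$ and $\ell'\in I_{i+1}$ uniformly and independently. Their difference $d=\ell'-\ell$ satisfies $1\le d<3\cdot2^i$ and takes each value with probability at most $2^{-i-1}$. Moreover,

$$\sum_t\kappa_t(\ell,\ell')\le\sum_{j<d}e_j+2^{i+1}e_d.$$

So the average of the left-hand side over $\ell$ and $\ell'$ is at most $2S_i$. By the second inequality in (6) and the Cauchy–Schwarz inequality,

$$\bar\delta_i-\bar\delta_{i+1}\le8L\,2^{-i}\sqrt{TS_i}.$$

Finally,

$$\sum_{i\ge0}4^{-i}S_i=\sum_{j\ge1}e_j\sum_{i\ge0:\ 3\cdot2^i\ge j+1}4^{-i}\le\sum_{j\ge1}\frac{12\,e_j}{(j+1)^2}\le12\,\mathrm E\,\mathcal E.$$

Another application of Cauchy–Schwarz, over the $J\le L$ values of $i$, gives $\bar\delta_0-\bar\delta_J\le8L\sqrt{12\,LT\,\mathrm E\,\mathcal E}$. Together with (8), this is the claim. □

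## 4 Loss Bounds

The energy enters Lemma 1 with a negative sign and Lemma 4 under a square root. It is eliminated by the elementary inequality

$$\sqrt{768\,L^3Tx}-\frac x{2\eta}\le384\,\eta L^3T,\qquad x\ge0. \tag{9}$$

### 4.1 Upper Bounds

**Theorem 5.** *Let $T<2^L$ and $\eta>0$. For any set of actions, any rules and any Reality with delay $\Delta$, Algorithm 1 achieves*

$$\mathrm E\sup_u\Bigl(\sum_ku(k)R_T^k-\frac L\eta D(u\|p)\Bigr)\le385\,\eta L^3T+4L^2+\frac{16LT}\Delta, \tag{10}$$

*where the supremum is over all distributions on Experts. In particular, for every $\epsilon\in(0,1]$,*

$$\mathrm E\,R_T^\epsilon\le\frac L\eta\ln\frac1\epsilon+385\,\eta L^3T+4L^2+\frac{16LT}\Delta. \tag{11}$$

*For $K\ge2$ Experts of equal weight and $\eta=\frac1{20L}\sqrt{(\ln K)/T}$,*

$$\mathrm E\max_kR_T^k\le40L^2\sqrt{T\ln K}+4L^2+\frac{16LT}\Delta. \tag{12}$$

*Proof.* The values of $g_t$ lie in $[\omega_t(a_t)-1,\ \omega_t(a_t)]$. By Lemma 1, on every play the supremum in (10) is at most

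$$\sum_t\mu_t\cdot g_t+\frac{\eta T}2-\frac{\mathcal E}{2\eta}.$$

The energy is bounded, since the $g_t$ are. The history $H_t$ determines $a_t$, $\omega_t$ and $\mu_t$, and $k_t$ is drawn from $\mu_t$. Hence

$$\mathrm E(\mu_t\cdot g_t)=\mathrm E\bigl(\omega_t(a_t)-\omega_t(b_t)\bigr).$$

The function $\omega_t$ is determined by $H_{t-\Delta}$, so Lemma 4 applies with $f_t=\omega_t$. Together with (9), it gives (10).

For (11), take any $r<R_T^\epsilon$ and let $u$ be $p$ conditioned on $\{k:R_T^k\ge r\}$. Then $D(u\|p)\le\ln(1/\epsilon)$. The bound (12) is the case $\epsilon=1/K$. □

The algorithm does not need to know $\Delta$. Allowing a finite delay also gives a bound that holds with high probability.

**Corollary 6.** *Suppose that one of the $K\ge2$ rules is the identity and that Reality has delay at least $\Delta=\lceil\sqrt T\rceil$. Let $B$ be the right-hand side of (12). Run Algorithm 1 with the parameters of (12). Whenever the regret to some Expert within the current run reaches $2B+\Delta$, start a new run from the current action, with fresh weights and timetable. Then for every integer $r\ge1$, with probability at least $1-2^{-r}$,*

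$$\max_{t\le T}\max_kR_t^k\le r(2B+\Delta+1).$$

*Proof.* Condition on the play before some run, and imagine this run continued to step $T$ without a restart. Let $\sigma$ be the first step at which its regret reaches $2B+\Delta$.

Modify Reality by putting $\omega_t\equiv0$ for $t\ge\sigma+\Delta$. She still has delay $\Delta$, and $\sigma$ is unchanged. The final regret of the run to the best Expert is now at least $2B$ if $\sigma\le T$. It is always non-negative because of the identity rule. Its expectation is at most $B$ by Theorem 5, so $\sigma\le T$ has probability at most $1/2$.

Thus, with probability at least $1-2^{-r}$, there are at most $r$ runs. Each adds at most $2B+\Delta+1$ to the regret. □

**Remark 1.** Neither $T$ nor the number of Experts has to be known. Start a new run at each step $2^r$, $r\ge0$, with $L=r+1$ and $\eta=2^{-r/2}/L$, and add up the bounds (10). Against an oblivious Reality this gives

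$$\mathrm E\,R_T^\epsilon=O\Bigl(\sqrt T\,\ln^2T\,\bigl(1+\ln\tfrac1\epsilon\bigr)\Bigr)$$

for all $T\ge2$ and all $\epsilon$ at once.

**Remark 2.** The rules may be stochastic matrices, as in [9], with the suggestions drawn afresh at each step. It suffices to include the suggestions in the history. They have the same conditional laws under $Q_\ell$ and $Q_{\ell'}$, so they add nothing to the divergence in Lemma 3.

**Remark 3.** Up to constant factors, the proofs use only that $(c_d)$ is a probability distribution with $\sum_{t\le T}\sum_{d\ge t}c_d=O(L)$ and $c_d=\Omega(d^{-2})$ for $d\le2^{L+1}$. Another such distribution is

$$c_d=\sum_{i=1}^L4^{-i}(1-2^{-i})^{d-1}+2^{-L}[d=1].$$

With this choice, the logarithm of the product in (3) is a combination of $\ln\mu_t$ and $L$ exponential moving averages. For $K$ Experts, a step then takes $O(K\ln T)$ time.

### 4.2 Lower Bounds

**Theorem 7.** *Let $2\le K\le2^T$ and $T<2^L$. For any strategy of Learner in Protocol 1:*

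*(a) there are $K$ rules and an oblivious Reality such that $\mathrm E\max_kR_T^k\ge\frac14\sqrt{T\lfloor\log_2K\rfloor}$;*

*(b) for every finite $\Delta$ there are $K$ rules and a Reality with delay $\Delta$ such that, on every play, $\max_kR_T^k\ge T/(\Delta+L+2)$.*

*Proof.* We may use fewer than $K$ rules, since rules can be repeated.

(a) This is the classical bound for ordinary Experts. Let $r=\lfloor\log_2K\rfloor$ and $A=\{0,1\}^r$, and take all the constant rules. Choose $r$ disjoint segments of $\lfloor T/r\rfloor$ steps. At each step of segment $j$, toss a fair coin and give loss $1$ to the actions whose $j$th bit differs from it. All other losses are $0$.

Learner's expected loss is $1/2$ at each of these steps. By Khintchine's inequality, the best action does better in expectation by at least $\frac12\sqrt{\lfloor T/r\rfloor/2}$ per segment. The total is at least $\sqrt{rT}/4$, and some fixed outcome of the coins attains it.

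(b) Let $A$ be the set of binary words and $a_1$ the empty word. Let $\varphi_0$ and $\varphi_1$ append the letters $0$ and $1$. At step $t$ Reality knows the set

$$S=\{a_1\}\cup\{a_v:v\le t-\Delta\}.$$

It has at most $T$ elements and is closed under taking prefixes. Let $W$ consist of the words obtained from words of $S$ by appending at most $\Delta$ letters. Protocol 1 forces $a_t\in W$.

Let $\tau(a)$ be the sum, over $j\ge0$, of the probabilities that $a$ followed by $j$ uniformly random letters belongs to $W$. Then

$$\tau(a)-\tfrac12\bigl(\tau(\varphi_0(a))+\tau(\varphi_1(a))\bigr)=1\qquad\text{for }a\in W.$$

Deleting the last $\Delta$ letters from a word of $W$ of length at least $\Delta$ gives a word of $S$. So for $j\ge\Delta$ the $j$th probability is at most $T2^{\Delta-j}$. It follows that $\tau\le\Delta+L+2$.

Reality chooses $\omega_t=\tau/(\Delta+L+2)$. The average of the two regrets then grows by $1/(\Delta+L+2)$ at every step. □

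Theorems 5 and 7 show that, for all $\Delta$ and all $2\le K\le2^T$, the minimax expected regret is $\sqrt{T\ln K}+T/\Delta$ up to a factor $O(\ln^2T)$.

### 4.3 Discussion of the Bounds

For known rules on a finite set of actions, the bounds of [9, 10, 14] have no extra logarithmic factors and hold against a fully adaptive Reality. By Theorem 7(b), the second property is necessarily lost in Protocol 1. By Theorem 5, a delay of $\sqrt T$ is enough to restore the rate.

Infinite sets of actions with arbitrary bounded losses were considered by Bowling and Zinkevich [5]. Their algorithms compute a stationary distribution on a large ball in a known graph of modifications.

The closest result to ours is due to Cai, Daskalakis, Luo, Wei and Zheng [7]; see also the expected fixed points of Zhang, Anagnostides, Farina and Sandholm [17]. In [7], the regret to $K$ arbitrary rules is $O(\sqrt{T\ln K})$. Before each step, their Learner simulates a walk of about $\sqrt T$ moves, which requires evaluating the rules at that many actions he does not play. Algorithm 1 makes no such evaluations. We know of no earlier bound of order $T^{1/2+o(1)}$ for arbitrary rules that is free of the number of actions and evaluates the rules at a bounded number of actions per step.

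Hazan and Kale [13] showed that a no-regret algorithm can be used to compute approximate fixed points of the rules. This is consistent with Theorem 5: the work of finding a fixed point is spread over the whole play and is not repeated at each step.

The idea of making one move of a Markov chain instead of computing its stationary distribution comes from the regret matching of Hart and Mas-Colell [12]. It was developed by Cahn [6] and, for distributions, by Greenwald, Li and Schudy [11]. These papers treat internal regret on a finite set of actions, and their analyses of one move per step do not give the square-root rate. Comparing an adaptive chain with a frozen one also goes back to [12], and is standard in adaptive Monte Carlo methods [15]. What we add is the comparison across all time scales, which the timetable makes possible.

Bousquet and Warmuth [4] mix past weights arithmetically in order to track a small set of Experts. The geometric mixture (3) serves a different purpose. Negative divergence terms between consecutive weights are familiar from learning in games [16]; Lemma 1 supplies them for all lags at once. For ordinary exponential weights, the evident bound on the energy is $O(\eta TL)$, and Lemma 4 then gives regret only of order $T^{2/3}$, up to logarithms.

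Two gaps remain. We do not know whether any logarithmic factor in (2) is necessary. Also, (11) gives the dependence $\sqrt{\ln(1/\epsilon)}$ only when $\eta$ is tuned to $\epsilon$, whereas (1) has it for all $\epsilon$ simultaneously.

### 4.4 Bandit Feedback

Suppose now that Learner sees only his own loss and may ask only one Expert per step. We let him keep $a_t$ as a base action and *play* $b_t=\varphi_{k_t}(a_t)$. So at each step he tries one modification, and the timetable decides whether he keeps it. His regret to Expert $k$ is

$$\tilde R_T^k=\sum_{t=1}^T\bigl(\omega_t(b_t)-\omega_t(\varphi_k(b_t))\bigr).$$

In (3) he replaces $g_t$ by an importance-weighted estimate in the manner of [2]:

$$\hat g_t(k)=-[k=k_t]\,\frac{\omega_t(b_t)}{\mu_t(k)}.$$

**Theorem 8.** *For $K\ge2$ Experts of equal weight, an oblivious Reality and every $k$, this strategy achieves*

$$\mathrm E\,\tilde R_T^k\le\frac{L\ln K}\eta+\eta\,(2K+384L^3)\,T+4L^2.$$

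*For the best $\eta$, the right-hand side equals $2\sqrt{(2K+384L^3)\,TL\ln K}+4L^2$.*

*Proof.* Write

$$\tilde R_T^k=\sum_t\bigl(\omega_t(b_t)-\omega_t(\varphi_k(a_t))\bigr)+\sum_t\bigl(\omega_t(\varphi_k(a_t))-\omega_t(\varphi_k(b_t))\bigr).$$

We have $\hat g_t\le0$ and

$$\mu_t\cdot\hat g_t=-\omega_t(b_t),\qquad\mathrm E(\hat g_t(k)\mid H_t)=-\omega_t(\varphi_k(a_t)),\qquad\mathrm E(\mu_t\cdot\hat g_t^2)\le K.$$

There are finitely many possible plays, so $\mathrm E\,\mathcal E<\infty$. Apply Lemma 1 with $u$ concentrated on $k$. It bounds the expectation of the first sum by

$$\frac{L\ln K}\eta+2\eta KT-\frac{\mathrm E\,\mathcal E}{2\eta}.$$

For the second sum, apply Lemma 4 with $f_t=\omega_t\circ\varphi_k$ and $\Delta=\infty$. It remains to use (9). □

Constant rules give the $K$-armed bandit problem, whose minimax regret is $\Omega(\sqrt{KT})$ for $K\le T$ [2]. So, up to logarithmic factors, $K$ unknown ways of modifying an action are no harder to compete with than $K$ arms.

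### 4.5 Several Learners

Let $n$ Learners play a game. Learner $j$ has an arbitrary set of actions $A^j$ and $K\ge2$ rules $\varphi_k^j$, one of which is the identity. His loss is an arbitrary function $\omega^j:A^1\times\cdots\times A^n\to[0,1]$. After step $t$ he learns, for each $k$, the amount $g_t^j(k)$ he would have saved by applying $\varphi_k^j$ to his own action. He does not see the actions of the others. His regrets are $R_T^{j,k}=\sum_tg_t^j(k)$.

The other Learners react to his actions almost at once, so Theorem 5 gives nothing here. But they react only through their weights, and Lemma 4 allows for this.

**Theorem 9.** *Let all the Learners run Algorithm 1 independently, with equal prior weights and $\eta=\frac1{28L}\sqrt{(\ln K)/(nT)}$. Then for every $j$,*

$$\mathrm E\max_kR_T^{j,k}\le111\,L^2\sqrt{nT\ln K}+8L^2.$$

*Proof.* Let $\mathcal E^j$ be the energy of the weights of Learner $j$. The energy of the product weights is $\sum_j\mathcal E^j$. Put

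$$Y=\Bigl(768\,L^3T\sum_j\mathrm E\,\mathcal E^j\Bigr)^{1/2},\qquad B=\frac{L\ln K}\eta+\frac{\eta T}2+4L^2.$$

Apply Lemma 1 to Learner $j$. Then apply Lemma 4 with him as the first walker, $f_t=\omega^j$ and $\Delta=\infty$. As in Theorem 5, we get

$$0\le\mathrm E\max_kR_T^{j,k}\le B+Y-\frac{\mathrm E\,\mathcal E^j}{2\eta}. \tag{13}$$

The left inequality holds because of the identity rule; this use of non-negativity follows [1].

Summing (13) over $j$ gives $Y^2\le Z(B+Y)$, where $Z=1536\,n\eta L^3T$. Hence $Y\le B+Z$. By (13) again,

$$\mathrm E\max_kR_T^{j,k}\le2B+Z\le\frac{2L\ln K}\eta+1537\,n\eta L^3T+8L^2.$$

Substituting $\eta$ completes the proof. □

Thus the empirical distribution of play is an approximate equilibrium with respect to the given rules. The expected gain of any Learner from his best rule is $O(\ln^2T\sqrt{n\ln K/T})$. No finiteness, continuity or concavity of the game is required.

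**Remark 4.** Suppose that each Learner has $N$ actions and takes all $N^N$ functions as his rules. The gain $g_t^j(\varphi)$ depends only on the value of $\varphi$ at his current action. So (3) preserves product distributions, and his weights reduce to an $N\times N$ stochastic matrix. As in regret matching [12], he either repeats his action or draws the next one from the corresponding row. Theorem 9 shows that this procedure approaches correlated equilibrium at the rate $O(\ln^2T\sqrt{nN\ln N/T})$.

## References

[1] I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. *NeurIPS*, 2022.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32, 2002.

[3] A. Blum, Y. Mansour. From external to internal regret. *Journal of Machine Learning Research* 8, 2007.

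[4] O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research* 3, 2002.

[5] M. Bowling, M. Zinkevich. On local regret. *ICML*, 2012. arXiv:1206.3318.

[6] A. Cahn. General procedures leading to correlated equilibria. *International Journal of Game Theory* 33, 2004.

[7] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable $\Phi$-equilibria in non-concave games. *NeurIPS*, 2024.

[8] A. Chernov, Y. Kalnishkan, F. Zhdanov, V. Vovk. Supermartingales in prediction with expert advice. *Theoretical Computer Science* 411, 2010. arXiv:1003.2218.

[9] A. Chernov, V. Vovk. Prediction with advice of unknown number of experts. arXiv:1006.0475, 2010.

[10] G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. *ICML*, 2008.

[11] A. Greenwald, Z. Li, W. Schudy. More efficient internal-regret-minimizing algorithms. *COLT*, 2008.

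[12] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 2000.

[13] E. Hazan, S. Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. *NIPS*, 2007.

[14] S. Khot, A. K. Ponnuswami. Minimizing wide range regret with time selection functions. *COLT*, 2008.

[15] G. Roberts, J. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability* 44, 2007.

[16] V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. *NIPS*, 2015.

[17] B. H. Zhang, I. Anagnostides, G. Farina, T. Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. *NeurIPS*, 2024.
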